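# One Random Slice for Sliced Stein Discrepancy: A Short Proof and a Missing Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced kernelized Stein discrepancy (SKSD) compares two distributions through one-dimensional projections. Theorem 1 of Gong, Zhang, Li and Hernández-Lobato (2021b) states that one random pair of slices almost surely separates two different distributions. As printed, this theorem is false in every dimension $D\ge 2$: we give a smooth example that meets all of its assumptions and is missed by a Gaussian slice with probability arbitrarily close to one. The original proof exchanges a series with an expectation, and we show that the absolute convergence needed for this step forces an exponential moment. Under that moment condition, we prove the full conclusion in a few lines. The proof looks at one Fourier coefficient of the score difference. It needs no analytic kernel, no earlier validity theorem and no analytic functions of several variables.

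## 1 Introduction

Kernelized Stein discrepancies allow goodness-of-fit testing for models with an unknown normalizing constant (Chwialkowski et al., 2016; Liu et al., 2016). Their power tends to fall as the dimension grows. SKSD (Gong et al., 2021a) counters this by projecting the score along a direction $r$ and the data along a direction $g$.

A projection can hide the difference between two distributions, so one needs to know which slices are safe. Gong et al. (2021b, Theorem 1) answer that almost all of them are. Their proof has three parts. It imports the validity of SKSD integrated over all slices, expands the discrepancy in multivariate power series in $r$ and $g$, and applies the zero-set theorem for real analytic functions to each variable. Unfortunately, the second part has a gap that cannot be closed under the stated assumptions.

We therefore cannot prove the theorem exactly as printed. We prove its conclusion under a hypothesis that the original argument already needs. This paper contributes the following:

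- A short proof that one random slice is valid when the score difference has an exponential moment (Theorem 1). The kernel need not be analytic or translation invariant, and the scores need not be bounded.
- A counterexample to the printed statement (Theorem 2), and a proof that the original power series step requires our moment condition (Proposition 1).
- Two guarantees that hold under the printed assumptions alone (Theorem 3). One of them restores the full conclusion for a weighted version of SKSD.

**Road map:** Section 2 recalls SKSD and the printed claim. Section 3 states the corrected theorem, and Section 4 examines the added hypothesis. Section 5 credits the ideas we use. Assumptions are listed in Appendix A. The whole proof of Theorem 1 is Appendix B.1, and it uses nothing from the later appendices.

## 2 Background

Let $p,q$ be densities on $\mathcal X\subseteq\mathbb R^D$ with scores $s_p=\nabla\log p$ and $s_q=\nabla\log q$. We write

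$$f=s_p-s_q,\qquad f_r=r^Tf,\qquad s_p^r=r^Ts_p .$$

A $C^1$ function $u$ is in the *Stein class* of $q$ if $\int_{\mathcal X}\nabla(uq)\,dx=0$.

### 2.1 Sliced kernelized Stein discrepancy

For $r,g\in\mathbb R^D$, let $k_{rg}$ be a kernel on $\mathbb R$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_{rg}$. The discrepancy along these slices is

$$SK_{rg}(q,p)=\Big(\sup_{\|h\|_{\mathcal H_{rg}}\le1}\mathbb E_q\big[s_p^r(x)\,h(g^Tx)+r^Tg\;h'(g^Tx)\big]\Big)^2. \tag{1}$$

By the reproducing property, this is the quantity written $\|\mathbb E_q[\xi_{p,r,g}(x)]\|^2_{\mathcal H_{rg}}$ by Gong et al. (2021b). We call their Assumptions 1–6 the *printed assumptions* (see Appendix A). Their theorem, in the sense that their proof makes explicit, is the following.

**Printed claim.** *Under the printed assumptions, let $r$ and $g$ be drawn from distributions with densities on $\mathbb R^D$. Then, with probability one, $SK_{rg}(q,p)=0$ if and only if $p=q$.*

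## 3 Validity of random slices

### 3.1 When does a slice miss the difference?

Validity concerns only the zeros of $SK_{rg}$, and these do not depend on the kernel. They are determined by the Fourier transform

$$F_r(\omega)=\mathbb E_q\big[f_r(x)\,e^{i\omega^Tx}\big],\qquad \omega\in\mathbb R^D .$$

We use **Assumption A** (density regularity) and **Assumption B** (universal kernel in the Stein class). Both are contained in the printed assumptions.

**Lemma 1 (Zeros of SKSD).** *Under Assumptions A and B, $SK_{rg}(q,p)=0$ if and only if $F_r(tg)=0$ for all $t\in\mathbb R$.*

In particular, $F_r(g)\neq0$ already implies $SK_{rg}>0$.

### 3.2 Is an analytic kernel needed?

It remains to show that $F_r$ rarely vanishes. We pick one frequency where it is nonzero and follow the lines through that frequency. Each line contains only countably many zeros, provided that

$$\mathbb E_q\big[\|f(x)\|\,e^{a\|x\|}\big]<\infty\quad\text{for some }a>0. \tag{T}$$

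**Theorem 1 (One random slice is valid).** *Suppose Assumptions A and B and condition (T) hold, and let $(r,g)$ have a density on $\mathbb R^D\times\mathbb R^D$. If $p=q$, then $SK_{rg}(q,p)=0$ for all slices. If $p\ne q$, then $SK_{rg}(q,p)>0$ almost surely.*

Condition (T) is automatic when $\mathcal X$ is bounded. By Cauchy–Schwarz, it also holds when $\mathbb E_q\|f\|^2<\infty$ and $q$ has some exponential moment. Log-concave densities have such a moment, and Gong et al. (2021b) assume log-concavity when they derive their active slices.

The same proof covers the two variants used in practice.

**Corollary 1 (Unit slices and bases).** *Under the conditions of Theorem 1, let $p\neq q$.*

1. *Almost surely, $SK_{rg}>0$ also after $r$ and $g$ are normalized to unit length.*
2. *If $O$ is a fixed basis of $\mathbb R^D$ and each $g_r$, $r\in O$, has a density, then $\sum_{r\in O}SK_{rg_r}>0$ almost surely.*

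## 4 The role of the tail condition

### 4.1 Can it be dropped?

Without (T), the function $F_r$ can be supported in two small boxes far from the origin. Most lines through the origin then miss its support.

**Theorem 2 (The printed claim is false).** *Let $D\ge2$. There is a smooth positive density $q$ on $\mathbb R^D$, with $\mathbb E_q\exp(\|x\|^\beta)<\infty$ for all $0<\beta<1$, that has the following property. For every $L>1$, the density*

$$p(x)\propto q(x)\,e^{\sin(Lx_1)}$$

*differs from $q$, the printed assumptions hold with any Gaussian kernel, and*

$$SK_{rg}(q,p)=0\quad\text{for all } r \text{ and all } g \text{ with } |g_1|<(L-1)|g_2| .$$

For $L=2$, a standard Gaussian $g$ lies in this cone with probability $1/2$. As $L\to\infty$, the cones increase to $\{g_2\ne0\}$. Hence any fixed finite number of slices, drawn from any fixed densities, can all fail together with probability arbitrarily close to one. Since $f$ is bounded here, the example also shows that $\|x\|$ in (T) cannot be replaced by $\|x\|^\beta$ for any $\beta<1$.

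### 4.2 Relationship with the original proof

The gap is in Proposition 3 of Gong et al. (2021b). For a kernel $k(y,y')=\phi(y-y')$, its proof starts from

$$SK_{rg}=\mathbb E_{x,x'\sim q}\big[f_r(x)\,\phi\big(g^T(x-x')\big)\,f_r(x')\big].$$

It expands the integrand in powers of $g$ about an arbitrary centre and then invokes Fubini's theorem. However, absolute convergence for each $(x,x')$ does not give absolute convergence after integration.

Write $\phi(u)=\sum_n\phi_nu^n$ near $0$. For the centre $0$ and the point $g=\delta e_j$, the hypothesis of Fubini's theorem reads

$$\sum_{n\ge0}|\phi_n|\,\delta^n\;\mathbb E_{x,x'\sim q}\big[|f_r(x)|\,|f_r(x')|\,|x_j-x_j'|^n\big]<\infty . \tag{2}$$

**Proposition 1 (The exchange requires (T)).** *Under the printed assumptions, suppose (2) holds for some $\delta>0$, all $j\le D$ and all $r$ in some basis. Then (T) holds.*

So Theorem 1 covers every pair $(p,q)$ for which this step of the original proof is justified.

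### 4.3 What holds without it?

The first option is to weaken the conclusion. The second is to put the missing decay into the test function. Let $w(x)=e^{-\|x\|^2/2}$ and test with $w(x)h(g^Tx)$ in place of $h(g^Tx)$, which gives

$$SK^w_{rg}(q,p)=\Big(\sup_{\|h\|_{\mathcal H_{rg}}\le1}\mathbb E_q\Big[w(x)\Big(\big(s_p^r(x)-r^Tx\big)h(g^Tx)+r^Tg\,h'(g^Tx)\Big)\Big]\Big)^2 .$$

**Theorem 3 (Guarantees with arbitrary tails).** *Suppose only the printed assumptions hold.*

1. *If the law of $(r,g)$ has full support, then $\mathbb P(SK_{rg}=0)=1$ if and only if $p=q$.*
2. *If $(r,g)$ has a density, the full conclusion of Theorem 1 holds for $SK^w_{rg}$.*

Part 1 is the weaker reading of the printed theorem, in which "almost surely" qualifies only the equation $SK_{rg}=0$. It implies that repeated independent draws eventually find a separating slice. By Theorem 2, no number of draws fixed in advance is enough.

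## 5 Related Work

**Random projections:** The closest earlier results concern regression checks. Bierens (1990) used analyticity to show that a nonzero conditional mean is detected by almost every exponential weight. Lavergne and Patilea (2008, Lemma 2.1) and Patilea et al. (2012, Lemma 2.1) gave versions for one-dimensional projections, the latter under exponential moments of all orders. Cuesta-Albertos et al. (2019, Theorem 2.4) obtained a version under Carleman's condition from the sharp Cramér–Wold theorem of Cuesta-Albertos et al. (2007). Applied to $f_r(x)$, these results would give variants of Theorem 1, but the citation would then contain the main step. The idea of working with an analytic transform is theirs. Our proof carries it out directly, using the standard device of restricting to lines.

**Non-uniqueness:** It is classical that heavy-tailed laws can share many projections; see Gilbert (1955), Bélisle et al. (1997) and Cuesta-Albertos et al. (2007). Theorem 2 adapts this phenomenon to the Stein setting, where the hidden measure must have the form $q\nabla\log(p/q)$ and both scores must be bounded. The infinite product of sinc functions in its proof goes back to Ingham (1934). We know of no earlier correction or alternative proof of the printed claim.

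**Stein discrepancies:** Analytic kernels were used to justify random test locations by Chwialkowski et al. (2015) and Jitkrittum et al. (2017). There the random parameter shifts the argument of the kernel. A slice instead multiplies the unbounded variable $x$, which is why tails matter here. The Fourier slice identity behind Lemma 1 also appears in the analysis of integrated discrepancies by Gong et al. (2021a). Weighting Stein test functions is an established technique (Huggins and Mackey, 2018; Liu and Briol, 2024).

## 6 Conclusion

The validity of a random slice reduces to the nonvanishing of one Fourier coefficient, and under an exponential moment this follows from one-variable complex analysis. The printed theorem of Gong et al. (2021b) lacks a tail condition and fails without one, while its assumption of an analytic kernel is unnecessary. Our results concern population discrepancies, and say nothing about finite-sample power or the quality of active slices. It would be useful to know which conditions on the model $p$ alone give validity against every $q$.

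## A Assumptions and Definitions

**Assumption A (Density regularity).** The probability densities $p,q$ are positive and $C^1$ on a connected open set $\mathcal X\subseteq\mathbb R^D$, vanish outside it, and satisfy $\mathbb E_q\|f\|<\infty$.

**Assumption B (Universal kernel in the Stein class).** Each $k_{rg}$ is $c_0$-universal, meaning that $\mathcal H_{rg}$ is a uniformly dense subspace of $C_0(\mathbb R)$. Every $h\in\mathcal H_{rg}$ is $C^1$, and $x\mapsto h(g^Tx)$ is in the Stein class of $q$.

**The printed assumptions** (Gong et al., 2021b, Appendix B) are, in summary:

1. The densities are $C^1$ on a common support $\mathcal X$ whose projections are locally compact. The density $q$ vanishes at infinity if $\mathcal X=\mathbb R^D$, and on the boundary if $\mathcal X$ is compact.
2. The scores are bounded and $C^1$, and $f_r\in L^1(q)\cap L^2(q)$.
3. The test functions are smooth and in the Stein class of $q$.
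4. The conditional mean $\mathbb E_q[f_r(x)\mid g^Tx]$ is bounded uniformly over unit vectors $g$.
5. The kernel is bounded and $c_0$-universal.
6. The kernel is $\phi(y-y')$ with $\phi$ real analytic, and its rescalings are $c_0$-universal.

Items 3 and 5 give Assumption B. Items 1 and 2 give Assumption A with $\mathcal X=\mathbb R^D$. Indeed, for both kinds of domain in item 1, $q$ extended by zero is continuous on $\mathbb R^D$. Along a segment starting where $q>0$, a bounded score keeps $\log q$ bounded, so $q$ never reaches zero. The same argument then applies to $p$. Assumption A also admits bounded domains, because it allows unbounded scores.

## B Validity of random slices

### B.1 Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $\nu$ be the image of the finite signed measure $f_r\,q\,dx$ under $x\mapsto g^Tx$. For $h\in\mathcal H_{rg}$, the Stein class condition gives $\mathbb E_q[s_q^r(x)h(g^Tx)+r^Tg\,h'(g^Tx)]=0$. Subtracting this, the expectation in (1) becomes

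$$\mathbb E_q[f_r(x)h(g^Tx)]=\int h\,d\nu .$$

Since $\mathcal H_{rg}$ is dense in $C_0(\mathbb R)$, we have $SK_{rg}=0$ if and only if $\nu=0$. By Fourier uniqueness, $\nu=0$ if and only if $\int e^{ity}\,d\nu(y)=F_r(tg)$ vanishes for all $t$. ∎

**Proof of Theorem 1.** If $p=q$, then $F_r\equiv0$ and Lemma 1 gives $SK_{rg}=0$.

Let $p\ne q$. Both densities integrate to one, so $\log(p/q)$ is not constant. As $\mathcal X$ is connected, its gradient $f$ is nonzero at some $x_0$. Fix any $r$ outside the hyperplane $\{r:r^Tf(x_0)=0\}$. Then $f_rq$ is integrable and nonzero near $x_0$, so Fourier uniqueness gives an $\omega_0$ with $F_r(\omega_0)\ne0$.

For a unit vector $v$, the function

$$z\longmapsto\mathbb E_q\big[f_r(x)\,e^{i(\omega_0+zv)^Tx}\big]$$

is holomorphic on the strip $|\operatorname{Im}z|<a$. This is because the integrand is entire in $z$ and dominated there by $\|r\|\|f(x)\|e^{a\|x\|}$, which is integrable by (T). The function is nonzero at $z=0$, so it has at most countably many zeros. In polar coordinates centred at $\omega_0$,

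$$\operatorname{Leb}\{g:F_r(g)=0\}=\int_{\mathbb S^{D-1}}\int_0^\infty \mathbf 1\{F_r(\omega_0+tv)=0\}\,t^{D-1}\,dt\,dv=0 . \tag{3}$$

This holds for almost every $r$, so the closed set $\{(r,g):F_r(g)=0\}$ is null by Tonelli's theorem. Outside that set, $SK_{rg}>0$ by Lemma 1. ∎

### B.2 Proof of Corollary 1

The condition in Lemma 1 does not involve the kernel, and it is unchanged when $r$ and $g$ are multiplied by nonzero scalars. This proves part 1. For part 2, every basis contains some $r$ with $r^Tf(x_0)\ne0$. For that $r$, equation (3) and Lemma 1 give $SK_{rg_r}>0$ almost surely. The other terms are nonnegative. ∎

## C Theory related to the tail condition

### C.1 Proof of Theorem 2

Write $\hat u(t)=\int u(y)e^{ity}\,dy$ and $\operatorname{sinc}u=(\sin u)/u$.

**Step 1: a band-limited density.** Let $a_n=c/(n\log^2(n+1))$, with $c$ chosen so that $\sum_{n\ge1}2a_n=1$. Set

$$\kappa_N(y)=\prod_{n=1}^N\operatorname{sinc}^2(a_ny).$$

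The Fourier transform of the $n$th factor is a triangle function supported in $[-2a_n,2a_n]$. Hence $\hat\kappa_N$, a multiple of their convolution, vanishes outside $[-1,1]$. The functions $\kappa_N$ decrease to a limit $\kappa_\infty$ and are dominated by the integrable function $\kappa_1$. So $\hat\kappa_\infty$ also vanishes outside $[-1,1]$.

From $\operatorname{sinc}^2u\ge1-u^2/3$ we get $\kappa_\infty(y)\ge1-y^2\sum_na_n^2/3$, which is positive near $0$. We can therefore normalize $\kappa_\infty$ to a probability density $\kappa$.

For $0<\gamma<1$, there is $c_\gamma>0$ with $a_n\ge c_\gamma n^{-1/\gamma}$ for all $n$. Thus at least $\lfloor(c_\gamma|y|/2)^\gamma\rfloor$ indices satisfy $a_n|y|\ge2$, and each contributes a factor of at most $1/4$. It follows that $\kappa(y)\le C_\gamma\exp(-c'_\gamma|y|^\gamma)$ with $c'_\gamma>0$. Taking $\gamma>\beta$ gives $\int e^{|y|^\beta}\kappa(y)\,dy<\infty$ for every $0<\beta<1$.

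**Step 2: a bounded score.** Let $\sigma(y)=1/(\pi\cosh y)$, which is a probability density, and define

$$\rho=\kappa*\sigma,\qquad q(x)=\prod_{j=1}^D\rho(x_j).$$

The density $\rho$ is smooth, positive and bounded, and it vanishes at infinity. Since $|\sigma'|\le\sigma$, we have $|\rho'|\le\rho$. Also $\hat\rho=\hat\kappa\hat\sigma$ vanishes outside $[-1,1]$. The inequalities $|y+y'|^\beta\le|y|^\beta+|y'|^\beta$ and $\|x\|^\beta\le\sum_j|x_j|^\beta$ give $\mathbb E_q\exp(\|x\|^\beta)<\infty$.

**Step 3: the printed assumptions.** Let $p\propto q\,e^{\sin(Lx_1)}$. Then

$$f(x)=L\cos(Lx_1)\,e_1,$$

so $p\ne q$. Both densities are smooth and positive on $\mathbb R^D$ and vanish at infinity, which gives item 1. The functions $s_q$ and $f$ are smooth and bounded, which gives items 2 and 4. Gaussian kernels satisfy items 5 and 6.

A function $h$ in a Gaussian RKHS is smooth, and $h$ and $h'$ are bounded. So $h(g^Tx)q(x)$ and its gradient are integrable on $\mathbb R^D$, and the gradient integrates to zero. This gives item 3.

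**Step 4: the cone of failing slices.** The transform factorizes as

$$F_r(\omega)=\frac{Lr_1}{2}\,\big[\hat\rho(\omega_1+L)+\hat\rho(\omega_1-L)\big]\prod_{j=2}^D\hat\rho(\omega_j).$$

If $F_r(tg)\ne0$, then $|tg_1|\ge L-1$ and $|tg_2|\le1$. This forces $t\neq0$ and $|g_1|\ge(L-1)|g_2|$. So when $|g_1|<(L-1)|g_2|$, we have $F_r(tg)=0$ for all $t$, and Lemma 1 gives $SK_{rg}=0$. ∎

### C.2 Proof of Proposition 1

By Bochner's theorem, $\phi(u)=\int\cos(tu)\,d\Lambda(t)$ for a finite positive measure $\Lambda$. A universal kernel is not constant, so $m=\Lambda\{|t|\ge b\}>0$ for some $b>0$. Since $\phi$ is smooth, its even derivatives at $0$ give the even moments of $\Lambda$:

$$|\phi_{2n}|=\frac1{(2n)!}\int t^{2n}\,d\Lambda(t)\ge\frac{m\,b^{2n}}{(2n)!}.$$

Therefore $\sum_n|\phi_n||u|^n\ge m\cosh(bu)\ge\frac m2e^{b|u|}$ for all real $u$. Insert this in (2), using Tonelli's theorem and $|x_j-x_j'|\ge|x_j|-|x_j'|$, to get

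$$\mathbb E_q\big[|f_r|\,e^{b\delta|x_j|}\big]\cdot\mathbb E_q\big[|f_r|\,e^{-b\delta|x_j|}\big]<\infty .$$

The second factor is positive unless $f_r\equiv0$, so the first factor is finite in either case.

Take $a=b\delta/\sqrt D$, so that $e^{a\|x\|}\le\sum_je^{b\delta|x_j|}$. Since $\|f\|$ is at most a constant times the sum of $|f_r|$ over the basis, (T) follows. ∎

### C.3 Proof of Theorem 3

**Part 1.** If $p=q$, Lemma 1 gives $SK_{rg}=0$ for all slices. If $p\ne q$, the proof of Theorem 1 finds $r$ and $\omega_0$ with $F_r(\omega_0)\neq0$ before it uses (T). So the open set $\{(r,g):F_r(g)\ne0\}$ is nonempty, and it has positive probability by the full support assumption. On this set, $SK_{rg}>0$ by Lemma 1.

**Part 2.** The reproducing property gives $|h|\le\sqrt{\phi(0)}\,\|h\|_{\mathcal H_{rg}}$ and $|h'|\le\sqrt{-\phi''(0)}\,\|h\|_{\mathcal H_{rg}}$. The functions $w$, $\nabla w$ and $s_q$ are bounded as well. Hence $w(x)h(g^Tx)q(x)$ and its gradient are integrable on $\mathcal X=\mathbb R^D$, so $w(x)h(g^Tx)$ is in the Stein class of $q$.

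The expectation defining $SK^w_{rg}$ therefore equals $\mathbb E_q[w(x)f_r(x)h(g^Tx)]$. The function $wf$ is continuous and has the same zeros as $f$. It satisfies (T) because $w(x)e^{\|x\|}$ is bounded. The proofs in Appendix B.1 now apply with $wf$ in place of $f$. ∎
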